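# A fast QR iteration for low rank corrections of normal matrices with eigenvalues on a curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a fast QR iteration for $n\times n$ matrices $D+XY^H$, where the correction has fixed rank and the entries of the diagonal matrix $D$ lie on a fixed piecewise analytic curve without cusps or tangencies. Given a precomputed rational approximation of $\bar z$, it performs $T$ shifted steps with backward error $\varepsilon$ at a cost of $O(n\log^4(nT/\varepsilon))$ operations per step. A logarithmic number of bits suffices if $X$, $Y$ and the shifts are polynomially bounded. This holds although the exact off-diagonal ranks of the iterates can be proportional to $n$. For arbitrary distinct entries in the unit disc we show, in exact arithmetic, that a fast iteration exists whenever all Hessenberg forms of $D$ are compressible to a sufficiently high inverse polynomial accuracy.

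## 1. Introduction

Fast versions of the QR eigenvalue algorithm have been developed for two families of matrices, the low rank corrections of Hermitian matrices [9, 12, 20] and those of unitary matrices [1, 6, 7, 8]. In both cases
$$A=N+XY^H,\qquad X,Y\in\mathbb C^{n\times k},$$
with $N$ normal. The algorithms rest on an identity, $N^H=N$ or $N^H=N^{-1}$, which survives unitary similarity and ties the upper triangle of each iterate to its lower triangle. This confines the eigenvalues of $N$ to a line or a circle. Other curves arise in rootfinding with interpolation nodes on an ellipse or a square, and in the eigenproblem for nonsymmetric banded Toeplitz matrices.

Several earlier results bear on this restriction. An identity $N^H=r(N)$, with $r$ rational of low degree, makes the Hessenberg forms rank structured, even if it holds only up to a low rank term [2, 3]. However, Liesen [18] deduced from a theorem of Khavinson and Neumann [17] that away from lines and circles the degree in $N^H=r(N)$ grows linearly with the number of distinct eigenvalues. Rank one corrections of normal matrices with eigenvalues on a conic are reduced to block tridiagonal form in [5]. For rootfinding on a square, Zhang and Rokhlin [22] obtain a fast iteration by giving up unitary transformations for complex orthogonal ones, and they leave its stability analysis incomplete. We know of no fast unitary QR iteration for low rank corrections of normal matrices on such curves.

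Our starting point is the CMV-based eigensolver of Bevilacqua, Del Corso and Gemignani [6]. It keeps a narrow band of each iterate and recovers the remaining entries from the inverse adjoint, by means of the relation $A^{-H}=QR^{-H}$. We show that this kind of recovery does not need an exact identity. Let $r$ approximate $\bar z$ on the spectrum of $N$, and let $M$ be the computed normal part of an iterate. Before each QR step we overwrite the strictly upper triangle of $M$ with that of $r(M)^H$.

The difficulty is the propagation of errors. Any compression changes the iterate by an amount proportional to the error already present, so the obvious bound grows exponentially with the number of steps. Our main observation is that, to first order, the overwriting is a projected gradient step for a positive semidefinite quadratic form which unitary similarities leave unchanged. The step length is exactly the largest one that is guaranteed not to increase the form, because the divided differences of $\bar z$ have modulus one. As a consequence the error after $t$ steps is at most of order $t^2$ times the local error (Theorem 3.4).

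This gives the main result, Theorem 4.5. Let $N$ be diagonal, with entries on a fixed piecewise analytic curve without cusps or tangencies. After a Hessenberg reduction costing $O(n^2d^2k^4)$ operations, $T$ shifted QR steps can be performed with backward error $\varepsilon$ at $O(nd^2k^3)$ operations per step. Here $d$ is the degree of the precomputed function $r$. It is $O(\log(nT/\varepsilon))$ for an analytic curve and $O(\log^2(nT/\varepsilon))$ in general. The result holds in floating point arithmetic, with a number of bits logarithmic in $nT/\varepsilon$ and in the size of $X$, $Y$ and the shifts.

We also show that rational approximation is the only source of such compressibility. For distinct eigenvalues, the off-diagonal singular values of the Hessenberg forms of $N$ determine the rational approximation error of $\bar z$ within a factor $\sqrt n$ (Theorem 3.2). Whenever they fall below a fixed power of $\varepsilon/(2nT)$, the method applies in exact arithmetic, with no assumption on the geometry of the eigenvalues in the unit disc (Theorem 4.6). All our results concern the cost and the accuracy of QR steps. We make no claim on the number of steps needed for convergence.

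Section 2 collects known facts and constructs the rational functions. Section 3 treats the numerical ranks of the iterates and the stability of the overwriting. Section 4 contains the algorithm and its error analysis, and Section 5 lists some open questions.

## 2. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $j$th largest singular value is $\sigma_j$, taken to be zero if $j$ exceeds a dimension. A matrix has *lower bandwidth* $b$ if its entries vanish below the $b$th subdiagonal. The Hessenberg shape has $b=1$ and the CMV-like shape of [6] has $b=2$. In a QR step
$$A-\tau I=QR,\qquad A'=RQ+\tau I=Q^HAQ,\tag{2.1}$$
we always take $Q$ of lower bandwidth $b$, so that $A'$ again has lower bandwidth $b$.

We use two known results.

**Theorem 2.1.**

(a) [14] *If $W\in\mathbb C^{n\times n}$ is nonsingular, then $W(j+1:n,1:j)$ and $W^{-1}(j+1:n,1:j)$ have the same rank.*

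(b) [17] *If $r$ is a rational function of degree $d\ge2$, then $r(z)=\bar z$ has at most $5d-5$ solutions.*

If $r$ has degree at most one and there are three solutions, then $z\mapsto\overline{r(z)}$ is the reflection in the circle or line through them. That circle or line is then the solution set.

The algorithm uses rational functions of the form
$$r(z)=\nu_0+\sum_{i=1}^d\frac{\nu_i}{z-\xi_i},\tag{2.2}$$
where terms with $\nu_i=0$ are omitted. Divided differences are denoted by $r[\lambda,\mu]$, with $r[\lambda,\lambda]=r'(\lambda)$.

**Definition 2.2.** Let $\Lambda$ be a subset of the closed unit disc, $0<g\le1$ and $\delta\ge0$. A function (2.2) is a *$(g,\delta)$-Schwarz function* for $\Lambda$ if $|r(z)|\le4$ whenever $\operatorname{dist}(z,\Lambda)\le g$, and
$$|r(\lambda)-\bar\lambda|\le\delta,\qquad |r[\lambda,\mu]|\le1+\delta\qquad(\lambda,\mu\in\Lambda).$$

For example, $1/z$ is a $(1/2,0)$-Schwarz function for the unit circle.

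An *analytic piece* is the image of a closed interval or a circle under an injective real analytic map with nonvanishing derivative. Analyticity is required at the endpoints too. Each piece has a Schwarz function in the classical sense, that is, a function which is holomorphic near the piece and equals $\bar z$ on it [10].

Let $\Gamma$ be a finite union of analytic pieces in the closed unit disc, and let $\mathcal V\subset\Gamma$ be a finite set of *vertices*. Put $\omega(z)=\min\{1,\operatorname{dist}(z,\mathcal V)\}$, with $\omega\equiv1$ if $\mathcal V=\emptyset$. We call $\Gamma$ *admissible* if, for some $c_0>0$,
$$|\lambda-\mu|\ge c_0(\omega(\lambda)+\omega(\mu))\quad\text{for $\lambda,\mu$ on different pieces.}\tag{2.3}$$
Thus the pieces meet only at vertices, and at nonzero angles. Polygons are admissible, and analytic Jordan curves are admissible without vertices. We set $\Gamma_h=\{\lambda\in\Gamma:\omega(\lambda)\ge h\}$.

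The degrees in the next theorem are the familiar ones for rational approximation with poles clustered at corners [15, 21]. We give a proof because we also need the divided differences and the size of the coefficients.

**Theorem 2.3.** *Let $\Gamma$ be admissible. There is $c>0$ such that for all $0<h,\delta\le1$ the set $\Gamma_h$ has a $(g,\delta)$-Schwarz function with*
$$g=\frac{ch}8,\qquad d=O\Big(\log\frac2h\,\log\frac2{h\delta}\Big),\qquad|\xi_i|\le2,\qquad|\nu_i|=O(h^{-2}).$$
*All constants depend only on $\Gamma$.*

*Proof.* Choose $c<\min\{c_0,1/2\}$ so that the Schwarz function of each piece is holomorphic and bounded by $2$ on the closed $c$-neighborhood of that piece. By (2.3), closed discs with center $\lambda\in\Gamma_h$ and radius $c\,\omega(\lambda)$ are disjoint when their centers lie on different pieces. The Schwarz functions therefore define a single function $S$ on the union of these discs.

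Let $\Lambda_*$ be a maximal $g$-separated subset of $\Gamma_h$, and let $\mathcal O$ be the union of the corresponding open discs. Then $\partial\mathcal O$ has length $O(g^{-2})$, and $\omega\ge h/2$ on it.

Let $\operatorname{dist}(z,\Gamma_h)\le g$, and choose $\lambda\in\Lambda_*$ with $|z-\lambda|\le2g\le c\,\omega(\lambda)/4$. For $\zeta\in\partial\mathcal O$ we have $|\zeta-\lambda|\ge c\,\omega(\lambda)$. Since $\omega$ is $1$-Lipschitz, this gives $c\,\omega(\zeta)\le\frac32|\zeta-\lambda|$. Hence
$$|\zeta-z|\ge\tfrac34|\zeta-\lambda|\ge\tfrac12c\,\omega(\zeta)\ge2g.\tag{2.4}$$

Cover $\partial\mathcal O$ by closed discs with centers $\zeta_i\in\partial\mathcal O$ and radii $\varrho_i=c\,\omega(\zeta_i)/6$. The part where $2^{-j-1}<\omega\le2^{-j}$ lies in $O(1)$ discs of radius $O(2^{-j})$, so it needs $O(1)$ covering discs. In total $O(\log(2/h))$ discs suffice. Partition $\partial\mathcal O$ among them.

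In the Cauchy integral
$$S(z)=\frac1{2\pi\mathrm i}\int_{\partial\mathcal O}\frac{S(\zeta)}{\zeta-z}\,d\zeta,$$
replace $1/(\zeta-z)$ on the $i$th part by its polynomial interpolant in $\zeta$ at the zeros of $w_i(\zeta)=(\zeta-\zeta_i)^p-\varrho_i^p$. The result is a function $r$ of the form (2.2) with poles at these zeros. The Lagrange polynomials are bounded by one on the disc, so the residues are $O(g^{-2})$.

The interpolation error is $w_i(\zeta)/((\zeta-z)w_i(z))$, and (2.4) gives $|z-\zeta_i|\ge3\varrho_i$. Therefore $|r(z)-S(z)|=O(g^{-3}3^{-p})$. For some $p=O(\log(2/(h\delta)))$ this is at most $g\delta/4$.

It remains to bound the divided differences. We have $|S[\lambda,\mu]|=1$ for distinct points of $\Gamma_h$, and also for $\lambda=\mu$ by taking a limit along the piece. Moreover $|(r-S)[\lambda,\mu]|\le\delta$. This is immediate if $|\lambda-\mu|\ge g/2$, and otherwise it follows from Cauchy's estimate on the segment from $\lambda$ to $\mu$. ∎

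## 3. Structural Properties under the QR Iteration

Each QR iterate of a normal plus rank $k$ matrix is of the same kind, and the spectrum of its normal part does not change. The first statement therefore applies to all iterates. It is the argument of [2, 3] with an approximation in place of an identity, in the spirit of [4].

**Theorem 3.1.** *Let $A=N+XY^H$ have lower bandwidth $b$, with $N$ normal and $X,Y\in\mathbb C^{n\times k}$. If a function (2.2) satisfies $|r(\lambda)-\bar\lambda|\le\delta$ on the spectrum of $N$, then*
$$\sigma_{d(b+k)+k+1}\big(A(1:j,j+1:n)\big)\le\delta,\qquad1\le j<n.$$

*Proof.* The lower left blocks of $N-\xi_iI$ have rank at most $b+k$. By Theorem 2.1(a), so do those of its inverse. Hence the upper right blocks of $r(N)^H+XY^H$ have rank at most $d(b+k)+k$. This matrix is within $\delta$ of $A$. ∎

For $b=1$, $k\ge1$ and an admissible curve without vertices, the $\delta$-ranks are thus $O(k\log(2/\delta))$, uniformly in $n$ and in the shifts.

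For the converse, let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ consist of distinct points and let $D=\operatorname{diag}(\lambda_i)$. Define
$$s_d(\Lambda)=\sup_{H,j}\sigma_{d+1}\big(H(1:j,j+1:n)\big),\qquad\delta_d(\Lambda)=\inf_r\max_i|r(\lambda_i)-\bar\lambda_i|.$$
Here $H=Z^HDZ$ ranges over the unreduced Hessenberg matrices with $Z$ unitary, and $r$ over the functions (2.2). By continuity, allowing all rational functions of degree at most $d$ gives the same infimum.

Any two vectors $Ze_1$ that occur here differ by a nonsingular polynomial in $D$ of degree less than $n$. By the implicit Q theorem, any $H$ is therefore reached from any other in at most $n-1$ shifted QR steps, up to a diagonal unitary similarity. So $s_d$ is also the worst case over QR iterates.

**Theorem 3.2.** *If $n\ge d+2$, then $s_d(\Lambda)\le\delta_d(\Lambda)\le\sqrt n\,s_d(\Lambda)$.*

The proof identifies a singular value with the dual function of rational minimax approximation studied in [23]. It then uses Gaussian rounding of the kind found in [19].

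*Proof.* The first inequality is Theorem 3.1 with $b=1$ and $k=0$. Put $s=s_d(\Lambda)$. For polynomials $p,q$ of degree at most $d$ define $\psi(p,q)\in\mathbb R^n$ by
$$\psi_i=|\bar\lambda_iq(\lambda_i)-p(\lambda_i)|^2-s^2|q(\lambda_i)|^2.$$

Given positive weights $w_i$, take $Ze_1$ proportional to $v=(\sqrt{w_i})_i$. The first $d+1$ columns of $Z$ span $\mathcal K=\{q(D)v:\deg q\le d\}$. The block $H(1:d+1,d+2:n)^H$ represents $D^H$ on $\mathcal K$, followed by projection onto $\mathcal K^\perp$. Hence some nonzero $x\in\mathcal K$ has $\operatorname{dist}(D^Hx,\mathcal K)\le s\|x\|$. In other words, $w^T\psi(p,q)\le0$ for some $(p,q)\ne0$.

The vectors $\psi(p,q)$, with $(p,q)$ on a unit sphere, have a compact convex hull. If it missed the nonpositive orthant, some $w\ge0$ would be strictly positive on it. The same would hold for a nearby $w>0$, which we have just excluded. So there are finitely many pairs $(p_l,q_l)$, not all zero, such that at each node the vectors
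$$a=(q_l(\lambda_i))_l,\qquad f=(\bar\lambda_iq_l(\lambda_i)-p_l(\lambda_i))_l$$
satisfy $\|f\|\le s\|a\|$.

Let $(p,q)$ be a combination of these pairs with independent standard complex Gaussian coefficients. At a node with $a\ne0$, split $f$ into components parallel and orthogonal to $a$. This gives
$$\bar\lambda_i-\frac{p(\lambda_i)}{q(\lambda_i)}=\alpha+\beta\zeta,\qquad|\alpha|^2+|\beta|^2\le s^2,$$
where $\zeta$ is a ratio of two independent standard complex Gaussians. The modulus is at most $s(1+|\zeta|^2)^{1/2}$, and $\Pr(1+|\zeta|^2>t^2)=t^{-2}$ for $t\ge1$. By a union bound, for every $t>\sqrt n$ some pair has $q(\lambda_i)\neq0$ and error at most $ts$ at all these nodes.

Since $n>d$, at least one node has $a\ne0$, and so $q\not\equiv0$. The nodes with $a=0$ are common zeros of $p$ and $q$, and there are at most $d$ of them. Let $\tilde p$, of degree at most $d$, interpolate $\bar z$ there. The function $(p+\eta\tilde p)/(q+\eta)$ is exact at these nodes and tends to $p/q$ at the others as $\eta\to0$. Hence $\delta_d(\Lambda)\le ts$. ∎

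**Remark 3.3.** The exact ranks are much larger than the numerical ones. Suppose that $\Lambda$ lies on an ellipse other than a circle and that $s_d(\Lambda)=0$. The proof gives $q\not\equiv0$ with $\bar\lambda_iq(\lambda_i)=p(\lambda_i)$ for all $i$. Cancelling a greatest common divisor of degree $m$ loses at most $m$ nodes and leaves a function of degree at most $d-m$. A circle or line meets the ellipse in at most four points, so Theorem 2.1(b) gives $n\le5d+4$, as in [18]. Some iterates therefore have an off-diagonal block of rank at least $(n-4)/5$.

Theorem 3.1 describes exact iterates. Once an iterate has been compressed its normal part is no longer normal, and the theorem does not control the error in later steps. The next result does.

Let $\mathcal U(M)$ be the strictly upper triangular part of $M$. Define the *regeneration* of $M$ by
$$\mathcal R(M)=M+\mathcal U\big(r(M)^H-M\big).\tag{3.1}$$
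It keeps the diagonal and the lower triangle of $M$ and takes the other entries from $r(M)^H$.

**Theorem 3.4.** *Let $N\in\mathbb C^{n\times n}$ be normal, and let $r$ be a $(g,\delta)$-Schwarz function for its spectrum. Suppose that*
$$0<\varphi\le\frac{g^2}{16n(T+1)^4},\qquad\delta\le\frac{\varphi}{8\sqrt n}.\tag{3.2}$$
*Let $\|M_0-N\|_F\le\varphi$ and*
$$M_{t+1}=Q_t^H\mathcal R(M_t)Q_t+F_t,\qquad\|F_t\|_F\le\varphi/4,\tag{3.3}$$
*where the $Q_t$ are arbitrary unitary matrices. Put $Z_t=Q_0\cdots Q_{t-1}$. Then for $0\le t\le T$ the matrix $\mathcal R(M_t)$ is well defined, and*
$$\|Z_tM_tZ_t^H-N\|_F\le(t+1)^2\varphi,\qquad\|\mathcal R(M_t)-M_t\|_F\le(2t+3)\varphi.$$

*Proof.* We first linearize at $N$. Let $\mathcal C$ be the boundary of the union of the discs of radius $g$ about the eigenvalues $\lambda_i$. Its length is at most $2\pi ng$. If $\|E\|_F\le g/2$, then $\mathcal C$ encloses the spectrum of $N+E$. On $\mathcal C$ the resolvents $\Phi=(z-N)^{-1}$ and $\tilde\Phi=(z-N-E)^{-1}$ have norms at most $1/g$ and $2/g$.

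Integrating $\tilde\Phi=\Phi+\Phi E\Phi+\Phi E\Phi E\tilde\Phi$ against $r$ gives
$$\|r(N+E)-r(N)-\mathcal DE\|_F\le8ng^{-2}\|E\|_F^2.$$
In an orthonormal eigenbasis of $N$, the matrix $\mathcal DE$ has entries $r[\lambda_i,\lambda_j]E_{ij}$.

Regard $\mathbb C^{n\times n}$ as a real Euclidean space with $\langle E,F\rangle=\operatorname{Re}\operatorname{tr}(E^HF)$, and put $\mathcal JE=(\mathcal DE)^H/(1+\delta)$. In the eigenbasis,
$$\langle\mathcal JE,F\rangle=\frac1{1+\delta}\operatorname{Re}\sum_{i,j}r[\lambda_i,\lambda_j]E_{ij}F_{ji}.$$
Divided differences are symmetric, so $\mathcal J$ is selfadjoint. By Definition 2.2 its norm is at most one. Hence $\mathcal L=I-\mathcal J$ satisfies
$$0\preceq\mathcal L\preceq2I.$$
Moreover $\|r(N)^H-N\|_F\le\sqrt n\,\delta$ and $\|(\mathcal DE)^H-\mathcal JE\|_F\le\delta\|E\|_F$. If $\|E\|_F\le(T+1)^2\varphi$, then $\|E\|_F\le g/2$, and (3.2) yields
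$$\|r(N+E)^H-(N+E)+\mathcal LE\|_F\le2\sqrt n\,\delta+8ng^{-2}\|E\|_F^2\le\tfrac34\varphi.\tag{3.4}$$

Next consider the seminorm $|E|=\langle\mathcal LE,E\rangle^{1/2}$. It satisfies $|E|\le\sqrt2\|E\|_F$ and $\|\mathcal LE\|_F\le\sqrt2\,|E|$. Let $\mathcal P$ be any orthogonal projection and put $W=\mathcal P\mathcal LE$. Since $\langle\mathcal LE,W\rangle=\|W\|_F^2$,
$$|E-W|^2=|E|^2-2\|W\|_F^2+\langle\mathcal LW,W\rangle\le|E|^2.\tag{3.5}$$

Finally let $E_t=Z_tM_tZ_t^H-N$ and $\mathcal P_tE=Z_t\,\mathcal U(Z_t^HEZ_t)Z_t^H$. The map $\mathcal P_t$ is an orthogonal projection. We prove by induction that
$$|E_t|\le\sqrt2\,(t+1)\varphi,\qquad\|E_t\|_F\le(t+1)^2\varphi.$$
Both bounds hold for $t=0$. If they hold for some $t<T$, then (3.1), (3.3) and (3.4) give
$$E_{t+1}=E_t-\mathcal P_t\mathcal LE_t+F_t',\qquad\|F_t'\|_F\le\varphi.$$
By (3.5), $|E_{t+1}|\le|E_t|+\sqrt2\,\varphi$. Also $\|\mathcal LE_t\|_F\le2(t+1)\varphi$, and therefore
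$$\|E_{t+1}\|_F\le\big((t+1)^2+2(t+1)+1\big)\varphi=(t+2)^2\varphi.$$
This closes the induction. The last assertion follows from (3.4), which bounds $\|\mathcal R(M_t)-M_t\|_F$ by $\|\mathcal LE_t\|_F+\frac34\varphi$. ∎

The proof needs the bound on divided differences, whereas Theorem 3.2 only supplies a uniform approximation. On a separated set this difference affects only $O(d)$ points.

**Lemma 3.5.** *Let $\Lambda_0$ be a subset of the closed unit disc with mutual distances at least $h$, where $0<h\le1$. Let a function (2.2), with $d\ge1$, satisfy $|r(\lambda)-\bar\lambda|\le\eta$ on $\Lambda_0$, where $0<\eta\le1/4$. After removing at most $7d$ points, $r$ is a $(g,\delta)$-Schwarz function for the remaining set, with $g=h/(32d)$ and $\delta=9\sqrt\eta/g$.*

*Proof.* Remove the points at distance less than $h/2$ from a zero or pole of $f=r-2$. There are at most $2d$ of them. If $\lambda$ remains and $|z-\lambda|\le g$, then $|f'(z)/f(z)|\le8d/h$. Hence
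$$|r(z)-r(\lambda)|\le(e^{1/4}-1)|f(\lambda)|<1,$$
and so $|r(z)|\le4$. For distinct points, $|r[\lambda,\mu]|\le1+2\eta/h\le1+\delta$.

Suppose that a remaining point has $|r'(\lambda)|>1+\delta$. Consider the circle $|z-\lambda|=\varrho$ with $\varrho=g\sqrt\eta$. On it, Cauchy's estimates bound the Taylor terms of $r$ of order at least two by $8\eta$ in total. Thus
$$|r(z)-\bar z-r'(\lambda)(z-\lambda)|\le\varrho+9\eta=(1+\delta)\varrho<|r'(\lambda)(z-\lambda)|.$$
So $r(z)-\bar z$ has no zero on the circle and has winding number one. It therefore has a zero inside.

These discs are disjoint. If $r$ has degree at least two, Theorem 2.1(b) allows at most $5d-5$ of them. For smaller degree there are at most two, since otherwise a circle or line of zeros would cross one of their boundaries. Removing their centers completes the proof. ∎

## 4. Fast Algorithms and Error Analysis

We use a column oriented form of quasiseparable generators. The recursions in the next two lemmas are of a standard kind [11, 13]. We spell them out because their sparsity and their rounding errors matter here. Unit vectors with an index out of range are taken to be zero.

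*Generators of order $\rho$ and offset $\ell\ge-1$* for $W\in\mathbb C^{m\times m}$ consist of a matrix $P_0\in\mathbb C^{m\times\rho}$ that vanishes below row $\ell$, rows $a_j$, transition matrices $B_j$ and columns $c_j$. With
$$P_j=P_{j-1}B_j+e_{j+\ell}a_j,\tag{4.1}$$
we require $We_j$ and $P_jc_j$ to agree in their first $j+\ell$ entries. We take $a_j=0$ for $j+\ell>m$, and $B_j=I$, $c_j=0$ for $j>m$. Offset $-1$ describes $\mathcal U(W)$. If $W$ has lower bandwidth $\ell$, offset $\ell$ describes all of $W$.

Four operations follow directly from (4.1).

1. A product $XY^H$ has generators of order $k$ at every offset, with $B_j=I$.
2. Generators of a sum are obtained by concatenation, with block diagonal transitions.
3. The offset is lowered by one by deleting row $j+\ell$ of $P_j$. This replaces $a_j$ by $a_{j-1}B_j$, where $a_0=e_\ell^HP_0$.
4. Given the next diagonal of $W$, the offset is raised by one by appending the column $e_{j+\ell+1}$ to $P_j$. The transitions become $\left[\begin{smallmatrix}B_j&0\\a_j&0\end{smallmatrix}\right]$.

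Unitary matrices $Q=[q_1,\dots,q_m]$ of lower bandwidth $\ell\ge1$ will be given as *chains of width $\ell$*:
$$\Omega_0=[e_1,\dots,e_\ell],\qquad[q_j,\Omega_j]=[\Omega_{j-1},e_{j+\ell}]\,G_j,\qquad G_j=\begin{bmatrix}\alpha_j&\beta_j\\\theta_j&\gamma_j\end{bmatrix}.\tag{4.2}$$
Here $G_j$ is unitary of order $\ell+1$ and $\beta_j$ is $\ell\times\ell$. For $j+\ell>m$, $G_j$ is the identity on its last $j+\ell-m$ coordinates.

**Lemma 4.1.** *Let $W\in\mathbb C^{m\times m}$ have lower bandwidth $\ell\ge1$ and generators of order $\rho$ and offset $\ell$, with $O(\ell\rho)$ nonzero entries in each $B_j$. In $O(m\ell^2\rho)$ operations one can compute a factorization $W=QR$, with $Q$ a chain and $R$ given by generators with the same transitions. If $W$ is nonsingular, the same cost yields generators of order $\ell$ and offset $\ell-1$ for $W^{-H}$, whose transitions are contractions.*

*Proof.* Put $K_j=\Omega_j^HP_j$ and $\hat a_j=q_j^HP_j$. By (4.1) and (4.2),
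$$\begin{bmatrix}\hat a_j\\K_j\end{bmatrix}=G_j^H\begin{bmatrix}K_{j-1}B_j\\a_j\end{bmatrix}.\tag{4.3}$$
Choose $G_j$ as a Householder matrix such that $K_jc_j=0$. Then $R=Q^HW$ is upper triangular, with $R_{ji}=\hat a_jB_{j+1}\cdots B_ic_i$ for $i\ge j$.

For $i\ge j$, the first $j+\ell-1$ entries of $q_i$ are those of $\Omega_{j-1}\beta_j\cdots\beta_{i-1}\alpha_i$. As in [6], we now use $W^{-H}=QR^{-H}$. It shows that the first $j+\ell-1$ entries of $W^{-H}e_j$ are those of $\Omega_{j-1}y_j$, where
$$y_j=\sum_{i\ge j}\overline{(R^{-1})_{ji}}\;\beta_j\cdots\beta_{i-1}\alpha_i.\tag{4.4}$$
Since $\Omega_j=\Omega_{j-1}\beta_j+e_{j+\ell}\gamma_j$, these are the required generators.

Equation (4.4) is equivalent to the triangular system
$$\sum_{i\ge j}\overline{R_{ji}}\;\beta_j\cdots\beta_{i-1}y_i=\alpha_j.\tag{4.5}$$
Put $V_j=\sum_{i>j}\beta_j\cdots\beta_{i-1}y_i(B_{j+1}\cdots B_ic_i)^H$. Starting from $V_m=0$, the system is solved by
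$$y_j=\frac{\alpha_j-V_j\hat a_j^H}{\overline{\hat a_jc_j}},\qquad V_{j-1}=\beta_{j-1}(y_jc_j^H+V_j)B_j^H.\tag{4.6}$$
Each index in (4.3) and (4.6) costs $O(\ell^2\rho)$ operations. ∎

**Lemma 4.2.** *Let $A\in\mathbb C^{n\times n}$ have lower bandwidth $b$ and generators of order $\rho$ and offset $b$. Suppose that each transition has $O(\ell\rho)$ nonzero entries, where $1\le b\le\ell\le\rho$. Each of the following transformations $A\mapsto Q^HAQ$ takes $O(n\ell^2\rho)$ operations. It produces generators of offset $b$ whose transitions are old transitions bordered by $O(b)$ rows and columns.*

(a) *A QR step (2.1).*

(b) *A sweep starting at $i$. Here $Q=G_i\cdots G_{n-1}$, with $G_j$ a rotation in the plane $(j,j+1)$. The rotations with index less than $i+b$ are prescribed. The others are chosen so that columns $i,\dots,n$ of $Q^HAQ$ vanish below the $b$th subdiagonal.*

*Proof.* Let $W$ have lower bandwidth and offset $b'$, and let $Q$ be a chain of width $p$. By (4.2), the matrices $\tilde P_j=[P_{j+p},W\Omega_{j-1}]$ give generators of offset $b'+p$ for $WQ$, with
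$$\tilde a_j=[a_{j+p},0],\qquad\tilde B_j=\begin{bmatrix}B_{j+p}&c_{j+p-1}\gamma_{j-1}\\0&\beta_{j-1}\end{bmatrix},\qquad\tilde c_j=\begin{bmatrix}\theta_jc_{j+p}\\\alpha_j\end{bmatrix}.\tag{4.7}$$
To start the recursion take $\Omega_{-1}=\Omega_0$, $\beta_0=I$ and $\gamma_0=0$.

For (a), apply (4.3) to $A-\tau I$, apply (4.7) to $R$, and add $\tau I$.

For (b), regard $Q$ as a chain of width one, with $G_j=I$ for $j<i$ and $j\ge n$. Apply (4.7) to $A$. The generators of index $j$ involve only $G_1,\dots,G_j$. The rows $\hat a_j=q_{j+b}^H\tilde P_j$ and $K_j=\Omega_{j+b}^H\tilde P_j$ satisfy (4.3) with $G_{j+b},\tilde B_j,\tilde a_j$ in place of $G_j,B_j,a_j$.

For $j\ge i$ we can therefore choose $G_{j+b}$ so that $K_j\tilde c_j=0$. This says that column $j$ of $Q^HAQ$ vanishes below row $j+b$. The new generators are $\hat a_j,\tilde B_j,\tilde c_j$, together with the first $b$ rows of $Q^H\tilde P_0$. ∎

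To regenerate $M=A-XY^H$ we need its resolvents. The Sherman–Morrison formula, used in [6], would require $A-\xi I$ to be well conditioned. We use instead the bordered matrix
$$W(\xi)=\begin{bmatrix}Y^H&I_k\\A-\xi I&X\end{bmatrix},$$
which has lower bandwidth $b+k$. Its generators come from those of $A-\xi I$, moved down by $k$ rows, by adding a matrix of rank at most $2k$. Block elimination gives
$$W(\xi)^{-1}=\begin{bmatrix}I\\-Y^H\end{bmatrix}(M-\xi I)^{-1}\begin{bmatrix}-X&I\end{bmatrix}+\begin{bmatrix}0&0\\I_k&0\end{bmatrix}.\tag{4.8}$$
In particular $(M-\xi I)^{-H}=W(\xi)^{-H}(k+1:k+n,1:n)$. No condition on the eigenvalues of $A$ is involved.

An iterate $A_t$ is stored as its diagonal, its $b$ subdiagonals and generators of $\mathcal U(A_t)$, together with $X_t$ and $Y_t$. We write $M_t=A_t-X_tY_t^H$ and assume $d\ge1$, $1\le b<n$ and $k<n$.

> **Procedure Regenerated_QR**
>
> **Input:** $A_t,X_t,Y_t$ and the function (2.2). **Output:** $A_{t+1},X_{t+1},Y_{t+1}$.
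>
> 1. For each pole $\xi_i$ apply Lemma 4.1 to $W(\xi_i)$, and extract generators of order $b+k$ for $\mathcal U((M_t-\xi_iI)^{-H})$.
> 2. Form $\hat A_t$ by replacing $\mathcal U(A_t)$ with $\mathcal U\big(X_tY_t^H+\sum_{i\ge1}\bar\nu_i(M_t-\xi_iI)^{-H}\big)$.
> 3. Compute $A_{t+1}=Q_t^H\hat A_tQ_t$ by a QR step, or by a sweep that preserves the lower bandwidth. Put $X_{t+1}=Q_t^HX_t$ and $Y_{t+1}=Q_t^HY_t$.
> 4. Return $A_{t+1}$ to the storage format. Set to zero the entries of the subdiagonals and of $X_{t+1}$ that vanish by construction.

In exact arithmetic $\hat A_t=\mathcal R(M_t)+X_tY_t^H$. The procedure makes no rank decisions.

Put $\ell=b+k$. After step 2 the transitions are block diagonal, with at most $d+1$ blocks of order at most $\ell$. They acquire only $O(\ell)$ further rows and columns before they are discarded in the next call. The two lemmas therefore apply with $\rho=O(d\ell)$, and one call takes
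$$O\big(nd^2(b+k)^3\big)\ \text{operations and}\ O\big(nd(b+k)^2\big)\ \text{storage}.\tag{4.9}$$
We assume that the initial generators obey the same bounds on order and sparsity.

We now pass to floating point arithmetic with unit roundoff $u$, without underflow or overflow. Let $N$ be normal and let $r$ be a $(g,\delta)$-Schwarz function for its spectrum. Let $\kappa\ge2$ bound $n$, $d$, $1/g$, $\|X_0\|$, $\|Y_0\|$, all $|\nu_i|$ and $|\xi_i|$, and the moduli of the shifts. Let it also bound the norms of the initial generators and of their products $B_i\cdots B_j$.

**Lemma 4.3.** *There is an absolute constant $C_1$ with the following property. Let $\kappa^{C_1}u\le1$. Suppose that for all $s\le t$ we have $\|X_s\|,\|Y_s\|\le2\kappa$, and that $M_s$ is within $g/2$ of a matrix unitarily similar to $N$. Then, for an exactly unitary $Q_t$, the matrices*
$$M_{t+1}-Q_t^H\mathcal R(M_t)Q_t,\qquad X_{t+1}-Q_t^HX_t,\qquad Y_{t+1}-Q_t^HY_t$$
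*have Frobenius norm at most $\kappa^{C_1}u$.*

*Proof.* Call a quantity *small* if its norm is at most $\kappa^{O(1)}u$. Call generators *tame* if they and all products $B_i\cdots B_j$ have norm $\kappa^{O(1)}$. By telescoping, a small change of tame generators leaves them tame and causes a small change of the matrix.

The four elementary operations and (4.7) preserve tameness. Indeed, their transitions are block triangular, and each diagonal block is an old transition or a contraction. An off-diagonal block of a product is then a sum of at most $2n$ polynomially bounded terms. Hence these operations are performed with small error.

Each computed $G_j$ is within a small distance of an exactly unitary matrix, which performs the required annihilation on the computed vector up to a small relative error [16, Ch. 19]. Define $Q$ by these unitary matrices, and compare (4.3) with its exact version for this fixed $Q$. An error committed at index $i$ reaches index $j$ multiplied by a contraction on the left and by $B_{i+1}\cdots B_j$ on the right. So all $\hat a_j$ and $K_j$ have small errors.

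The part of column $j$ that is treated as annihilated has norm $\|K_jc_j\|$, which is therefore small. For tame input, this proves that QR factorizations, QR steps and sweeps have small backward error. The updates of $X_t$ and $Y_t$ and the zeros inserted in step 4 also contribute small errors.

In step 1 we have $\|(M_t-\xi_iI)^{-1}\|\le2/g$, since the poles are at distance at least $g$ from the spectrum of $N$. By (4.8), $\|W^{-1}\|\le\kappa^{O(1)}$. Let $R$ be the upper triangle of $Q^HW$. Then $W-QR$ is small, so $\|R^{-1}\|\le2\|W^{-1}\|$ and $W^{-H}-QR^{-H}$ is small.

In the recursion for $V_j$, errors are again multiplied only by contractions and by products of transitions. Hence the computed $y_j$ satisfy (4.5) with residuals at most $\kappa^{O(1)}u\,(1+\max_i\|y_i\|)$. Formula (4.4) solves (4.5) for arbitrary right-hand sides, so the errors in the $y_j$ are at most $2n\|R^{-1}\|$ times this bound. The exact $y_j$ have norm at most $\|R^{-1}\|$. For $C_1$ large, the errors are therefore small and the computed $y_j$ have norm at most $2\|W^{-1}\|+1$.

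Finally, the exponents do not grow with $t$. The generators formed in step 2 are built from blocks of the $G_j$, the vectors $y_j$, the $\nu_i$, and $X_t,Y_t$. They are tame with an absolute exponent, whatever the exponent for $A_t$ was. The band entries are bounded by $\|A_t\|\le2+4\kappa^2$. Before the generators are discarded they undergo a bounded number of the operations above. Here a change of offset by several units counts as one operation, since it only introduces rows of the matrices $P_j$, band entries and a shift matrix. ∎

**Theorem 4.4.** *Let $A=N+XY^H$ with $N$ normal, and let $r$ be a $(g,\delta)$-Schwarz function for the spectrum of $N$. Assume (3.2) and $\kappa^Cu\le\varphi$, where $C$ is a sufficiently large absolute constant. Exact arithmetic is the case $u=0$.*

(a) *If $A$ has lower bandwidth $b$ and is given in the storage format, then $T$ calls of the procedure run without breakdown, each at the cost (4.9). For $t\le T$,*
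$$A_t=Z_t^H(A+\Delta_t)Z_t,\qquad Z_t\ \text{unitary},\qquad\|\Delta_t\|_F\le2(t+1)^2\varphi.\tag{4.10}$$
*This remains true if in each call subdiagonal entries of total Frobenius norm at most $\varphi/8$ are set to zero for deflation.*

(b) *If $N$ is diagonal and $k\ge1$, with no band assumption on $A$, then at most $nk$ calls, each costing $O(nd^2k^3)$ operations, reduce $A$ to Hessenberg form. The bound (4.10) holds for these and the subsequent calls, as long as their total number is at most $T$.*

*Proof.* (a) Suppose that (3.3) holds up to time $t$. Theorem 3.4 then gives the hypothesis on $M_s$ in Lemma 4.3. The errors in $X_s$ and $Y_s$ only add, so their norms stay below $2\kappa$. The lemma now gives (3.3) for the next call, with
$$\|F_t\|_F\le\kappa^{C_1}u+\varphi/8\le\varphi/4.$$
By induction, Theorem 3.4 applies up to time $T$. For $C$ large we also have $\|Z_tX_tY_t^HZ_t^H-XY^H\|_F\le t\varphi$. Adding the two bounds gives (4.10).

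(b) The reduction has two phases, both with $b=k$. In the first we apply the procedure to $M$ itself, without a low rank term, and carry $X$ and $Y$ along.

For $i=n-1,\dots,1$, assume that $M$ has lower bandwidth $k$, that its first $i$ columns vanish below the diagonal, and that $X(i+1:n,:)$ is upper triangular. This is true initially, and regeneration does not affect it. Since $X(i:n,:)$ is upper Hessenberg, rotations $G_i,\dots,G_{\min(i+k,n)-1}$ make it triangular. Complete them to a sweep starting at $i$. The other rotations act on zero rows of $X$, and the first $i-1$ columns of $M$ do not change. So the assumptions hold for $i-1$. At the end $X$ vanishes below row $k$, and $A=M+XY^H$ has lower bandwidth $k$.

In the second phase we apply the procedure to $A$. For $j=1,\dots,n-2$ and $l=\min(j+k,n),\dots,j+2$, use a sweep starting at $j+1$. Its prescribed rotations are the identity, except for $G_{l-1}$, which annihilates the entry $(l,j)$. This preserves the lower bandwidth and all zeros created earlier in columns $1,\dots,j$.

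The two phases use at most $nk$ calls. In both of them $M_t$ evolves by (3.3), so the argument for (a) applies. ∎

The proof also shows that each QR call is an exact step (2.1) with the prescribed shift, preceded by a perturbation of norm at most $(2t+4)\varphi$ and followed by one of norm at most $\varphi$. The shifts may depend on the computed iterates in any way.

We can now state the main result.

**Theorem 4.5.** *Let $\Gamma$ be admissible, $1\le k<n$, $T\ge1$ and $0<\varepsilon<1$. Put $L=\log(2nT/\varepsilon)$. There is a function (2.2), depending only on $\Gamma,n,T,\varepsilon$, with*
$$d=O(L)\ \text{ if $\Gamma$ has no vertices},\qquad d=O(L^2)\ \text{ in general},$$
*such that the following holds once its coefficients are given.*

*Let $A=D+XY^H$, with $D$ diagonal with entries on $\Gamma$ and $X,Y\in\mathbb C^{n\times k}$. Then $A$ can be reduced to Hessenberg form in $O(n^2d^2k^4)$ operations, and $T$ shifted QR steps can then be performed in $O(nd^2k^3)$ operations each, with storage $O(ndk^2)$. Every computed iterate is unitarily similar to a matrix $A+\Delta$ with $\|\Delta\|_F\le\varepsilon$. A precision of $O(L+\log\chi)$ bits suffices, where $\chi\ge1$ bounds $\|X\|$, $\|Y\|$ and the shifts. All constants depend only on $\Gamma$.*

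*Proof.* If there are no vertices, take $h=1$. Otherwise take $h=\min\{h_0,\varepsilon/(4\sqrt n)\}$, with $h_0>0$ sufficiently small in terms of $\Gamma$. Move each entry of $D$ that is closer than $h$ to a vertex to a point of $\Gamma$ at distance $h$ from that vertex. The resulting diagonal matrix $N$ has its spectrum in $\Gamma_h$, and $\|N-D\|_F\le\varepsilon/2$.

Take $g=ch/8$ as in Theorem 2.3, and set
$$T'=T+n^2,\qquad\varphi=\frac{\varepsilon g^2}{16n(T'+1)^4},\qquad\delta=\frac\varphi{8\sqrt n}.\tag{4.11}$$
Both $\log(2/h)$ and $\log(1/\delta)$ are $O(L)$. Theorem 2.3 gives $r$ with the stated degree, and with $\log\kappa=O(L+\log\chi)$. Theorem 4.4(b), with $T'$ in place of $T$, bounds the additional error by $2(T'+1)^2\varphi\le\varepsilon/2$. The condition $\kappa^Cu\le\varphi$ gives the precision, and (4.9) gives the costs. ∎

The hypothesis on the curve can be replaced by compressibility of the iterates. If every Hessenberg form of $D$ is within $\varepsilon$ of a matrix whose strictly upper triangle has generators of order $d$, then necessarily $s_d(\Lambda)\le\varepsilon$. This necessary condition becomes sufficient after a polynomial change in the accuracy and in the order.

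**Theorem 4.6.** *There is an absolute constant $C'$ with the following property. Let $D$ be diagonal, with a set $\Lambda$ of $n$ distinct entries in the closed unit disc. Let $1\le d\le n-2$, $T\ge1$ and $0<\varepsilon<1$, and suppose that*
$$s_d(\Lambda)\le\big(\varepsilon/(2nT)\big)^{C'}.$$
*Then, given a suitable function (2.2) that does not depend on $X$ and $Y$, every matrix $D+XY^H$ with $X,Y\in\mathbb C^{n\times k}$, $k\ge1$, can be treated as follows in exact arithmetic. Some explicitly known eigenvalues may be split off. The remaining block is reduced to Hessenberg form in $O(n^2d^6k^4)$ operations, and $T$ shifted QR steps are applied to it in $O(nd^5k^3)$ operations each. The total backward error is at most $\varepsilon$ in the Frobenius norm.*

*Proof.* By Theorem 3.2 there is a function (2.2) with error at most $\eta=2\sqrt n\,(\varepsilon/(2nT))^{C'}$ on $\Lambda$. Let $h=\varepsilon/(2\sqrt n)$ and let $\Lambda_0$ be a maximal $h$-separated subset of $\Lambda$. Moving each entry of $D$ to a nearest point of $\Lambda_0$ changes the matrix by at most $\varepsilon/2$. By Lemma 3.5, $r$ is a $(g,9\sqrt\eta/g)$-Schwarz function for a subset $\Lambda_1\subset\Lambda_0$, where $g=h/(32d)$ and $|\Lambda_0\setminus\Lambda_1|\le7d$.

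For each $\lambda\in\Lambda_0\setminus\Lambda_1$, a unitary transformation within the eigenspace of $\lambda$ annihilates all but at most $k$ of the corresponding rows of $X$. This costs $O(nk^2)$ operations in total. Moving the annihilated rows to the end makes the matrix block upper triangular, with a diagonal trailing block.

The leading block is diagonal plus rank $k$, and its diagonal term has at most $7dk$ entries outside $\Lambda_1$. If its order is at most $k'=(7d+1)k$, the unstructured algorithm already meets the cost bounds. Otherwise replace these entries by a point of $\Lambda_1$ and absorb the difference in the low rank term, whose rank becomes at most $k'$.

Choose $\varphi$ and $\delta$ by (4.11). Since $d\le n$, both $g$ and $\delta$ are bounded below by a fixed power of $\varepsilon/(2nT)$. Hence $\eta\le1/4$ and $9\sqrt\eta/g\le\delta$ for $C'$ large. Theorem 4.4(b), with $k'$ in place of $k$, completes the proof. ∎

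We mention three instances.

**Generalized companion matrices.** Let $p$ be monic of degree $n$, and let $\lambda_1,\dots,\lambda_n$ be distinct nodes. Then $p$ is the characteristic polynomial of $D-xy^T$, where
$$x_iy_i=\frac{p(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}.$$
A fast QR iteration for real nodes is given in [9]. Theorem 4.5 gives $O(nL^2)$ operations per step for nodes on an ellipse, and $O(nL^4)$ for nodes on a polygon. The backward error refers to the matrix, not to the coefficients of $p$.

**Banded Toeplitz matrices.** Fix a Laurent polynomial $a$ with $|a|\le1$ and $a'\ne0$ on the unit circle. Suppose that the curve $a(e^{\mathrm i\theta})$ has finitely many self-intersections, all transversal. This curve is admissible. For large $n$ the Toeplitz matrix with symbol $a$ differs by bounded rank from a circulant with eigenvalues on the curve. After a discrete Fourier transform Theorem 4.5 applies, however ill conditioned the eigenvectors of the Toeplitz matrix may be.

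**Companion matrices in CMV-like form.** The matrix studied in [6] is the case $b=2$, $k=1$, $r(z)=1/z$ of Theorem 4.4(a). A step costs $O(n)$ operations. The error bound is polynomial in the coefficients of the monic polynomial, and it does not involve the reciprocal of the constant coefficient, which enters the generators of [6]. For companion matrices in Hessenberg form, sharper bounds are known for a different algorithm [1].

## 5. Conclusion and Future Work

A fast QR iteration does not require an exact rank structure. For a low rank correction of a diagonal matrix it is enough that $\bar z$ have an accurate rational approximation of low degree on the diagonal entries. The upper triangle can then be rebuilt at each step, and the errors accumulate at most quadratically. This covers all admissible curves and, up to polynomial losses and in exact arithmetic, all sets of distinct nodes in the unit disc whose Hessenberg forms are compressible.

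Several questions remain. We report no numerical experiments, and the exponents in the precision bounds have not been optimized. In the presence of vertices our analysis requires a unit roundoff bounded by a fixed power of $\varepsilon$, and a linear dependence would be preferable. In practice one would compute $r$ by the AAA algorithm as in [21], and then check Definition 2.2 on the nodes. It would also be useful to extend Theorem 3.4 to pencils, which might remove the dependence on $\|X\|$ and $\|Y\|$ in rootfinding.
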